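\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KLinf}{\mathrm{KL}_{\inf}}

\title{A Direct Proof of the Fixed-Sample Bound for Heavy-Tailed Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the calibration of Kullback--Leibler confidence intervals for a mean when an absolute moment of order $1+\epsilon$ has a known bound. Rana, Iyer, Deep and Juneja proved that, at the true mean, the statistic $n\,\KLinf$ has moment generating function at most $(1-\theta)^{-2}$ for every sample size $n$. Their proof passes to the Lagrangian dual and then analyses a random sub-sample. We give a simpler proof which needs neither step. We write down a feasible distribution, consisting of weights on the observations and one further atom, and show that the reciprocal of each weight has conditional mean $n+2$ given the other observations. The theorem then follows by deleting one observation at a time. The same argument covers the one-sided and two-sided statistics, gives a sharper constant when $\theta n$ is an integer, and extends to several moment constraints without a strict feasibility condition.
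\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that we want a confidence interval for the mean $m(\eta)$ of a distribution $\eta$ on $\R$, and that we observe i.i.d.\ samples $X_1,\ldots,X_n$ from it. When the data are heavy-tailed, boundedness and even a finite variance may be unrealistic assumptions. A weaker one is that, for known constants $\epsilon,B>0$, the distribution belongs to
\[
\mathcal L=\left\{\kappa\in\mathcal P(\R):\E_\kappa|X|^{1+\epsilon}\le B\right\},
\]
where $\mathcal P(\R)$ is the set of probability distributions on $\R$.

With $\hat\eta_n$ denoting the empirical distribution, the evidence against a candidate mean $a$ can be measured by
\[
\KLinf(\hat\eta_n,a)=\inf\left\{\KL(\hat\eta_n,\kappa):\kappa\in\mathcal L,\ m(\kappa)=a\right\}.
\]
An interval is formed from the candidates at which $n\,\KLinf$ stays below a threshold, so its coverage is governed by the tail of the statistic at $a=m(\eta)$. \citet{agrawal2021regret} gave a threshold which is valid for all $n$ at once and grows like $2\log n$. For a sample size fixed in advance, the main theorem of \citet{rana2026} removes this growth. It states that
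\begin{equation}
\E_\eta e^{\theta n\,\KLinf(\hat\eta_n,m(\eta))}\le(1-\theta)^{-2},\qquad 0<\theta<1.
\label{eq:intro}
\end{equation}
More precisely, their theorem is the one-sided version of \eqref{eq:intro}, and they obtain \eqref{eq:intro} as a corollary.

Their proof first uses strong duality to turn the infimum into a maximum over two multipliers. The maximizer depends on the data, and a random sub-sample is introduced to deal with this dependence. Our starting point is that an infimum can be bounded from above by exhibiting one feasible point. We exhibit such a point, and no optimization problem has to be solved or dualized.

Our contributions are the following.
\begin{enumerate}
\item \textbf{A direct proof.} We prove \eqref{eq:intro} and the accompanying tail bound, for all $\eta\in\mathcal L$ and with the original constants (Theorem~\ref{thm:main}). The proof consists of a change of variables in the plane, a tangent line, and an induction on $n$.
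\item \textbf{A finite-sample refinement.} When $\theta n$ is an integer, the induction gives a smaller constant, which remains finite at $\theta=1$ (Corollary~\ref{cor:finite}).
\item \textbf{Multiple constraints.} With $r$ integrable constraint functions, the bound is $(1-\theta)^{-r}$. The strict feasibility condition of \citet{rana2026} is not needed (Proposition~\ref{prop:general}).
\end{enumerate}

\paragraph{Roadmap.}
After a discussion of earlier work in Section~\ref{sec:related}, we state the theorem and explain the argument in Section~\ref{sec:main}. Section~\ref{sec:multiple} treats several constraints, and Section~\ref{sec:conclusion} lists open problems. The entire proof of the theorem is Appendix~\ref{app:main}; Appendix~\ref{app:multiple} is needed only for the extensions.

\subsection{Related work}
\label{sec:related}

\paragraph{The closest results.}
Theorem~\ref{thm:main} is due to \citet{rana2026}, and theirs is the only earlier proof that we know. Remark~\ref{rem:comparison} compares the two arguments. On an alphabet with $r+1$ letters, the bound $(1-\theta)^{-r}$ for $n\,\KL(\hat\eta_n,\eta)$ was proved by \citet{agrawal2020multinomial}. \citet{guo2021} sharpened it using a recurrence in the sample size and the alphabet size, which rests on multinomial identities. For a single constraint on the mean of nonnegative observations, \citet{ming2026} and \citet{zhu2026} prove the one-sided tail bound $e^{-t}$. Their proofs use a monotonicity property of the problem with one multiplier.

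\paragraph{Mixtures and leave-one-out arguments.}
Several of our ingredients are known. The integral which defines our weights is the uniform mixture of \citet{cover1991}, and estimating it by shrinking its domain towards a point is the device of \citet{blum1999}. \citet{rana2026} use both, and our Lemma~\ref{lem:weights}(a) is a first-order form of their geometric comparison. In one dimension, the same leave-one-out integrals appear in the dual certificates of \citet{zhu2026}. The deletion inequality \eqref{eq:deletion} is the one behind the reverse submartingales of \citet{manole2023}, and \citet{rana2026} use it for their confidence sequence. Adding one atom to a reweighted sample is familiar from adjusted empirical likelihood \citep{chen2008}. Our contribution is to recognize the leave-one-out ratios of the mixture as the masses of a feasible distribution, and to derive from this a recursion for the exponential moments.

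\section{Main result and proof idea}
\label{sec:main}

This section fixes the notation, states the theorem and describes the three steps of its proof.

\subsection{Setup}

Let $f(y)=|y|^{1+\epsilon}$, which is differentiable and strictly convex, and write $\kappa(h)=\int h\,d\kappa$. The divergence $\KL(\nu,\kappa)$ equals $\int\log(d\nu/d\kappa)\,d\nu$ if $\nu\ll\kappa$, and is infinite otherwise. The one-sided statistics $\KLinf^U(\nu,a)$ and $\KLinf^L(\nu,a)$ are obtained from $\KLinf(\nu,a)$ by relaxing the constraint $m(\kappa)=a$ to $m(\kappa)\ge a$ and to $m(\kappa)\le a$, respectively. Hence
\begin{equation}
\max\left\{\KLinf^U(\nu,a),\KLinf^L(\nu,a)\right\}\le\KLinf(\nu,a).
\label{eq:one-sided}
\end{equation}

We use one textbook fact about the divergence: the map $(\nu,\kappa)\mapsto\KL(\nu,\kappa)$ is jointly convex, and jointly lower semicontinuous under weak convergence \citep[Lemma~1.4.3]{dupuis1997}. Semicontinuity serves only to make the statistics measurable. Indeed, the moment bound gives tightness and uniform integrability, and it passes to weak limits, so each of the three feasible sets is weakly compact. Each infimum is therefore a lower semicontinuous function of the sample.

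\subsection{Main result}

\begin{theorem}[{\citealp[Section~2.3]{rana2026}}]
\label{thm:main}
Let $\eta\in\mathcal L$ and $n\ge1$. For all $0<\theta<1$ and $t>2$,
\begin{align}
\E_\eta e^{\theta n\,\KLinf(\hat\eta_n,m(\eta))}&\le(1-\theta)^{-2},\label{eq:mgf}\\
\mathbb P_\eta\{n\,\KLinf(\hat\eta_n,m(\eta))\ge t\}&\le e^{-t}\left(\frac{et}2\right)^2.\label{eq:tail}
\end{align}
Both bounds also hold for $\KLinf^U$ and for $\KLinf^L$.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. By \eqref{eq:tail}, coverage at least $1-\delta$ is achieved by the threshold $b_\delta>2$ which solves $b_\delta-2-2\log(b_\delta/2)=\log(1/\delta)$. This is the threshold of \citet{rana2026}. Our proof also yields the following refinement.

\begin{corollary}
\label{cor:finite}
For $\eta\in\mathcal L$ and integers $1\le k\le n$,
\[
\E_\eta e^{k\,\KLinf(\hat\eta_n,m(\eta))}\le\frac{(n+1)(n+2)}{(n-k+1)(n-k+2)}.
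\]
\end{corollary}

For $k<n$, this is strictly smaller than the bound \eqref{eq:mgf} at $\theta=k/n$. For $k=n$, it equals $\binom{n+2}2$, which has the order of the factor $(n+1)^2$ in the calibration of \citet{agrawal2021regret}.

\subsection{A proof sketch of Theorem~\ref{thm:main}}

Suppose first that $\eta$ has exactly three support points. Share the mass of each point equally among the observations which fall on it, and let $w_i$ be the share of $X_i$. Then $\KL(\hat\eta_n,\eta)=\frac1n\sum_i\log\frac1{nw_i}$. Moreover, if the other $n-1$ observations have counts $k_1,k_2,k_3$, then the conditional mean of $1/w_i$ is $\sum_j(k_j+1)=n+2$. The proof finds weights with similar properties for an arbitrary $\eta$, with the three functions $1$, $y$ and $f$ in the role of the three points.
\begin{enumerate}
\item \emph{Weights (Lemma~\ref{lem:weights}).} There are weights $w_i>0$ such that $1/w_i$ has conditional mean $n+2$, and $\sum_iw_ig(X_i)\le\eta(g)$ for every nonnegative linear combination $g$ of $1$, $y$ and $f$.
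\item \emph{A feasible distribution (Lemma~\ref{lem:feasible}).} Put these weights on the sample, and put the remaining mass at the point $z$ which makes the mean equal to $m(\eta)$. Taking for $g$ the gap between $f$ and its tangent at $z$ shows that the moment bound holds. Hence $\KLinf\le\frac1n\sum_i\log\frac1{nw_i}$.
\item \emph{Induction.} By convexity, $\KLinf$ is also at most the average of its values on the $n$ samples with one observation deleted. Adding $s$ times this bound to the previous one shows that $\Phi_n(s)=\E_\eta e^{s\,\KLinf(\hat\eta_n,m(\eta))}$ satisfies
\[
\Phi_n(s+1)\le\left(1+\frac2n\right)\Phi_{n-1}(s).
\]
Starting from the exponent $\theta n$, we reach the exponent zero at sample size $(1-\theta)n$. The factors collected on the way multiply to at most $(1-\theta)^{-2}$.
\end{enumerate}

\begin{remark}[Comparison with the earlier proof]
\label{rem:comparison}
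Both proofs integrate a product over a planar convex set and shrink that set. In addition, \citet{rana2026} need the dual representation of $\KLinf^U$, which they cite and also prove in an appendix from the existence of Kuhn--Tucker vectors. They then draw a random subset of the sample, fit a measure on the multipliers to it, and compare its performance on the complement with that of the dual maximizer. The two-sided bound requires a second, signed dual representation. Here the first-order term of the shrinking inequality already supplies a feasible distribution, so the dual representations, the maximizer and the random subset all disappear. The only conditional expectation is over a single observation.
\end{remark}

\section{Extension to multiple constraints}
\label{sec:multiple}

The exponent $2$ counts the constraint functions $y$ and $f$. The argument applies to any finite family of them, even if every constraint must hold with equality.

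\begin{proposition}
\label{prop:general}
Let $\eta\in\mathcal P(\R)$, let $f_1,\ldots,f_r$ be $\eta$-integrable Borel functions, and let $\mathcal C$ be the set of distributions $\kappa$ under which each $f_j$ is integrable and $\kappa(f_j)=\eta(f_j)$. For every $n\ge1$, there is a Borel statistic $\widetilde D_n$ such that $\inf_{\kappa\in\mathcal C}\KL(\hat\eta_n,\kappa)\le\widetilde D_n$ almost surely, and
\[
\E_\eta e^{\theta n\widetilde D_n}\le(1-\theta)^{-r},\qquad0<\theta<1.
\]
\end{proposition}

The proof, in Appendix~\ref{app:multiple}, replaces the tangent line by a separating hyperplane. For a class defined by $d$ moment bounds, apply the proposition to the identity function and the $d$ moment functions. Every member of $\mathcal C$ is then feasible, so we obtain the bound $(1-\theta)^{-(d+1)}$ of \citet[Section~4]{rana2026}. Their condition~(S), which asks for a distribution with a larger mean that satisfies all of the moment bounds strictly, is not required. Their general lemma on products of affine functions also follows from our induction (Remark~\ref{rem:products}).

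\section{Conclusion and open problems}
\label{sec:conclusion}

The fixed-sample bound for $\KLinf$ follows from one explicit feasible distribution and the convexity of the divergence. Two questions are left unanswered.
\begin{enumerate}
\item \emph{The exponent.} \citet{rana2026} ask whether the term $2\log\log(1/\delta)$ in $b_\delta$ can be reduced. Our proof does not decide this. A recursion with the factor $1+c/n$ for some $c<2$ would give a positive answer.
\item \emph{Dependence.} Independence is used only in Lemma~\ref{lem:weights}(b). It would be useful to know for which dependent sequences the conditional mean there can be bounded by $n+O(1)$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal2020multinomial}
R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 66(10), 2020. arXiv:1904.02291.

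\bibitem[Agrawal et~al.(2021)]{agrawal2021regret}
S.~Agrawal, S.~Juneja and W.~M. Koolen. Regret minimization in heavy-tailed bandits. In \emph{Conference on Learning Theory}, 2021.

\bibitem[Blum and Kalai(1999)]{blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Chen et~al.(2008)]{chen2008}
J.~Chen, A.~M. Variyath and B.~Abraham. Adjusted empirical likelihood and its properties. \emph{Journal of Computational and Graphical Statistics}, 17(2):426--443, 2008.

\bibitem[Cover(1991)]{cover1991}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem[Dupuis and Ellis(1997)]{dupuis1997}
P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Guo and Richardson(2021)]{guo2021}
F.~R. Guo and T.~S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Transactions on Information Theory}, 67(1), 2021. arXiv:2003.08614.

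\bibitem[Manole and Ramdas(2023)]{manole2023}
T.~Manole and A.~Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Transactions on Information Theory}, 69(7), 2023.

\bibitem[Ming et~al.(2026)]{ming2026}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

\bibitem[Rana et~al.(2026)]{rana2026}
A.~Rana, S.~R. Iyer, V.~Deep and S.~Juneja. Optimal rate confidence interval for heavy-tailed means. arXiv:2611.36050, 2026.

\bibitem[Zhu and Duchi(2026)]{zhu2026}
Y.~Zhu and J.~C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}}
\label{app:main}

If $\eta$ is a point mass, then $\hat\eta_n=\eta$ almost surely and the statistics vanish. We therefore fix $\eta\in\mathcal L$ which is not a point mass. For $x\in\R^n$, let $\hat\eta_x$ be its empirical distribution, let $x^{-i}$ be $x$ with the $i$th coordinate deleted, and put $D(x)=\KLinf(\hat\eta_x,m(\eta))$. Write $\mathbf X=(X_1,\ldots,X_n)$.

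Identify the function $h(y)=u_0+u_1y+u_2f(y)$ with its coefficient vector in $\R^3$, and let
\[
K=\{h:h\ge0\text{ on }\R,\ \eta(h)=1\}.
\]
This is a closed convex subset of a plane, and it contains the constant $1$. It has positive area: since $|y|\le1+f(y)$, every $h$ close to $(1+f)/\eta(1+f)$ is nonnegative. It is also bounded. Indeed, a nonzero $h\ge0$ is constant or strictly convex, so it has at most one zero, and $\eta(h)>0$. By compactness, $\eta(h)$ has a positive minimum over the nonnegative $h$ of unit length.

With $dh$ denoting area on $K$, and with the empty product equal to one, define
\[
Z(x)=\int_K\prod_{i=1}^nh(x_i)\,dh,
\qquad
w_i(x)=\frac{Z(x^{-i})}{(n+2)\,Z(x)}.
\]

\begin{lemma}
\label{lem:weights}
For every $n\ge1$ and $x\in\R^n$, the weights $w_i(x)$ are positive and finite. Moreover:
\begin{enumerate}
\item[(a)] $\sum_{i=1}^nw_i(x)\,g(x_i)\le1$ for every $g\in K$;
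\item[(b)] $\E_\eta[1/w_i(\mathbf X)\mid\mathbf X^{-i}]=n+2$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K$ is compact, $Z$ is finite. Let $g\in K$ and $t>0$. The map $h\mapsto(h+tg)/(1+t)$ sends $K$ into itself and multiplies areas by $(1+t)^{-2}$. Restricting the integral $Z(x)$ to its image, and then expanding a product of nonnegative terms, we get
\[
(1+t)^{n+2}Z(x)\ge\int_K\prod_{i=1}^n\bigl(h(x_i)+t\,g(x_i)\bigr)\,dh
\ge Z(x)+t\sum_{i=1}^ng(x_i)\,Z(x^{-i}).
\]
The first inequality with $g=1$ shows that $Z(x)>0$. Subtracting $Z(x)$, dividing by $t$ and letting $t\downarrow0$ gives (a). For (b), Tonelli's theorem and $\eta(h)=1$ give $\E_\eta[Z(\mathbf X)\mid\mathbf X^{-i}]=Z(\mathbf X^{-i})$.
\end{proof}

Next, we complete the weights to a feasible distribution.

\begin{lemma}
\label{lem:feasible}
For every $n\ge1$ and $x\in\R^n$,
\begin{equation}
D(x)\le\frac1n\sum_{i=1}^n\log\frac1{n\,w_i(x)}.
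\label{eq:feasible}
\end{equation}
\end{lemma}

\begin{proof}
Write $w_i=w_i(x)$ and fix $c\in(0,1)$. By Lemma~\ref{lem:weights}(a) with $g=1$, the number $p=1-c\sum_iw_i$ is positive. We can thus choose $z\in\R$ so that the probability distribution
\[
\kappa=c\sum_{i=1}^nw_i\,\delta_{x_i}+p\,\delta_z
\]
has mean $m(\eta)$. The function $g(y)=f(y)-f(z)-f'(z)(y-z)$ vanishes at $z$ and is positive elsewhere, so $g/\eta(g)\in K$. By Lemma~\ref{lem:weights}(a),
\[
\kappa(g)=c\sum_{i=1}^nw_i\,g(x_i)\le\eta(g).
\]
The affine function $f-g$ has the same integral under $\kappa$ and $\eta$. Hence $\kappa(f)\le\eta(f)\le B$, and $\kappa$ is feasible. Since $Z$ is symmetric, equal observations have equal weights, so $\kappa(\{x_i\})\ge c\,n\,w_i\,\hat\eta_x(\{x_i\})$ for each $i$. Therefore,
\[
D(x)\le\KL(\hat\eta_x,\kappa)\le\frac1n\sum_{i=1}^n\log\frac1{c\,n\,w_i},
\]
and it remains to let $c\uparrow1$.
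\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n\ge2$, the distribution $\hat\eta_x$ is the average of the $n$ distributions $\hat\eta_{x^{-i}}$. An average of feasible distributions is feasible, so the joint convexity of $\KL$ gives
\begin{equation}
D(x)\le\frac1n\sum_{i=1}^nD(x^{-i}).
\label{eq:deletion}
\end{equation}
For $s\ge0$, add $s$ times \eqref{eq:deletion} to \eqref{eq:feasible}. By the convexity of the exponential function,
\[
e^{(s+1)D(x)}\le\frac1n\sum_{i=1}^n\frac{e^{sD(x^{-i})}}{n\,w_i(x)}.
\]
Put $\Phi_n(s)=\E_\eta e^{sD(X_1,\ldots,X_n)}$. Take $x=\mathbf X$, condition the $i$th term on $\mathbf X^{-i}$, and apply Lemma~\ref{lem:weights}(b). This gives
\begin{equation}
\Phi_n(s+1)\le\left(1+\frac2n\right)\Phi_{n-1}(s).
\label{eq:recursion}
\end{equation}
When $s=0$, inequality \eqref{eq:deletion} is not used, so this case also holds for $n=1$, with $\Phi_0(0)=1$.

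We show by induction on $n$ that
\begin{equation}
\Phi_n(s)\le\left(\frac n{n-s}\right)^2,\qquad0\le s<n.
\label{eq:claim}
\end{equation}
If $s\le1$, which is always so when $n=1$, then Jensen's inequality and \eqref{eq:recursion} give
\[
\Phi_n(s)\le\Phi_n(1)^s\le(1+2/n)^s\le e^{2s/n}\le(1-s/n)^{-2}.
\]
If $1<s<n$, then \eqref{eq:recursion} and the induction hypothesis at $s-1<n-1$ give
\[
\Phi_n(s)\le\left(1+\frac2n\right)\left(\frac{n-1}{n-s}\right)^2\le\left(\frac n{n-s}\right)^2,
\]
because $1+2/n\le(1+1/n)^2\le(n/(n-1))^2$. This proves \eqref{eq:claim}, and $s=\theta n$ gives \eqref{eq:mgf}.

By Markov's inequality with $\theta=1-2/t$, the probability in \eqref{eq:tail} is at most $e^{-\theta t}(1-\theta)^{-2}=e^{-t}(et/2)^2$. The one-sided bounds follow from \eqref{eq:one-sided}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Applying \eqref{eq:recursion} $k$ times gives $\Phi_n(k)\le\prod_{j=n-k+1}^n(j+2)/j$, and this product telescopes to the stated value.
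\end{proof}

\subsection{Several moment constraints}
\label{app:multiple}

We repeat the three steps of Appendix~\ref{app:main} with $r$ in place of $2$.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\varphi=(1,f_1,\ldots,f_r)$, and let $V\subseteq\R^{r+1}$ be a linear subspace of least dimension for which $\Omega=\{y:\varphi(y)\in V\}$ has $\eta$-probability one. We consider only samples $x\in\Omega^n$. Identify $u\in V$ with the function $h=\langle u,\varphi\rangle$ on $\Omega$. By the minimality of $V$, the quantity $\eta(|h|)$ is a norm on $V$. Hence
\[
K=\{h:h\ge0\text{ on }\Omega,\ \eta(h)=1\}
\]
is a compact convex set of some dimension $k\le r$. It contains the constant $1$, which corresponds to the orthogonal projection of $(1,0,\ldots,0)$ onto $V$.

\emph{Weights.} Define $Z$ using $k$-dimensional volume on $K$ (a unit mass if $k=0$), and put $w_i=Z(x^{-i})/((n+r)Z(x))$. The shrinking map multiplies volumes by $(1+t)^{-k}\ge(1+t)^{-r}$. The proof of Lemma~\ref{lem:weights} therefore gives part~(a) unchanged, and part~(b) with $n+r$.

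\emph{A feasible distribution.} Fix $c\in(0,1)$, and let $v=\eta(\varphi)-c\sum_iw_i\varphi(x_i)\in V$. We claim that $v$ lies in the convex cone of finite nonnegative combinations of the vectors $\varphi(y)$, $y\in\Omega$. If not, a hyperplane in $V$ weakly separates $v$ from this cone. That is, some nonzero $u\in V$ satisfies $\langle u,v\rangle\le0$ and $g=\langle u,\varphi\rangle\ge0$ on $\Omega$. As $\eta(g)=\eta(|g|)>0$, we may rescale $u$ so that $g\in K$. But then
\[
\langle u,v\rangle=1-c\sum_{i=1}^nw_i\,g(x_i)\ge1-c>0,
\]
which is a contradiction. Thus $v=\rho(\varphi)$ for a finitely supported nonnegative measure $\rho$, and $\kappa=c\sum_iw_i\delta_{x_i}+\rho$ belongs to $\mathcal C$. As in Lemma~\ref{lem:feasible}, it follows that $D(x)=\inf_{\kappa\in\mathcal C}\KL(\hat\eta_x,\kappa)$ satisfies \eqref{eq:feasible}. It also satisfies \eqref{eq:deletion}, since $\mathcal C$ is convex.

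\emph{Induction.} To avoid any question about the measurability of $D$, define recursively
\[
\widetilde D(x)=\min\left\{\frac1n\sum_{i=1}^n\log\frac1{n\,w_i(x)},\ \frac1n\sum_{i=1}^n\widetilde D(x^{-i})\right\},
\]
omitting the second term when $n=1$. This function is Borel and satisfies \eqref{eq:feasible} and \eqref{eq:deletion}, and $D\le\widetilde D$ by induction on $n$. The proof of Theorem~\ref{thm:main}, applied to $\widetilde D_n=\widetilde D(\mathbf X)$, gives \eqref{eq:recursion} with the factor $1+r/n$. Since $(1+r/n)^s\le(1-s/n)^{-r}$ for $0\le s<n$, and $1+r/n\le(n/(n-1))^r$ for $n\ge2$, it also gives \eqref{eq:claim} with the exponent $r$.
\end{proof}

\begin{remark}[Products of affine functions]
\label{rem:products}
Let $K\subseteq\R^r$ be compact and convex, with $0\in K$. Let $Y_1,\ldots,Y_n$ be independent integrable vectors such that, almost surely, each $a_i(\lambda)=1+\langle\lambda,Y_i\rangle$ is nonnegative on $K$, and such that $\E a_i(\lambda)\le1$ on $K$. \citet[Section~4]{rana2026} show that
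\[
\E\max_{\lambda\in K}\prod_{i=1}^na_i(\lambda)^\theta\le(1-\theta)^{-r}.
\]
To recover this, use $a_i(\lambda)$ in place of $h(x_i)$ in the proof of Lemma~\ref{lem:weights}, with the origin in the role of the constant $1$. We obtain positive weights with $\sum_iw_ia_i(\lambda)\le1$ on $K$, and the conditional mean of $1/w_i$ given the other vectors is at most $n+r$. The statistic $D=\max_{\lambda\in K}\frac1n\sum_i\log a_i(\lambda)$ satisfies \eqref{eq:feasible} by the inequality of arithmetic and geometric means. It satisfies \eqref{eq:deletion} because the maximum of an average is at most the average of the maxima. The induction then applies, with $\Phi_j(s)$ defined as the largest value of $\E e^{sD}$ over the subfamilies of size $j$.
\end{remark}

\end{document}
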